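# Atom Clustering for Sharp Rates in Greedy Rank-One Tensor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of rank-one tensors of high order are a standard model for functions of many variables, and they are often fitted greedily, one term at a time. The progress of a greedy step is the ratio of the spectral norm to the Frobenius norm. Eisenmann and Uschmajew raised the problem of bounding this ratio in terms of the rank $r$, and solved it for $r=2$. For larger ranks the standard bound decays exponentially with the order. We show that the smallest ratio among real tensors of rank $r$, over all orders and dimensions, is $3^{-r/2+o(r)}$. We also show that greedy rank-one deflation needs $e^{2r+o(r)}$ steps in the worst case to reach any fixed relative accuracy. Both exponents are exact, and neither result assumes incoherence or bounded coefficients.

## 1 Introduction

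Consider the low-rank approximation problem
$$\inf_{\operatorname{rank}(T)\le r}\ \|X-T\| , \tag{1}$$
where $X\in(\mathbb R^n)^{\otimes d}$ is a tensor of order $d$, $\|\cdot\|$ is the Frobenius norm, and the rank is the least number of real rank-one tensors that sum to $T$. This model underlies regression with sums of separable functions [1] and shallow convolutional arithmetic circuits [2]. In both cases $d$ is the number of inputs and can be much larger than $r$.

The infimum in (1) need not be attained, because the terms of $T$ can grow without bound while cancelling each other [3]. A common response is *greedy deflation*, which repeatedly subtracts a best rank-one approximation [4, 5, 6]. One step removes the fraction $\|X\|_\sigma^2/\|X\|^2$ of the squared norm. Here the spectral norm $\|X\|_\sigma$ is the largest inner product of $X$ with a real rank-one tensor of unit norm.

The smallest value of $\|X\|_\sigma/\|X\|$ over a whole tensor space has been studied at length [7, 8]. Eisenmann and Uschmajew [9] proposed estimating it in terms of the rank. Define
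$$\mu_r=\inf\big\{\|T\|_\sigma/\|T\| \;:\; n,d\ge1,\ \ 0\ne T\in(\mathbb R^n)^{\otimes d},\ \ \operatorname{rank}(T)\le r\big\}.$$
Their theorem gives $\mu_2=e^{-1/2}$. For general $r$, a rank-$r$ tensor is an orthogonal sum of at most $r^{d-1}$ rank-one tensors, which gives the ratio $r^{-(d-1)/2}$. We know of no earlier proof that $\mu_r>0$ for any $r\ge3$.

Our first contribution is a convergence analysis of deflation that does not depend on $d$ or $n$. Let $\tau_r(\varepsilon)$ be the worst-case number of steps needed to reach relative error $\varepsilon$ on a real tensor of rank at most $r$. We prove that $\tau_r(\varepsilon)\le\exp\big(2(\sqrt r+C\log(2r/\varepsilon))^2\big)$. The analysis also covers noisy inputs.

Second, we prove that $\mu_r\ge 3^{-r/2-o(r)}$. The proof cuts the modes into blocks and, within each block, clusters the rank-one terms until they behave like polynomials of low degree.

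Finally, we give symmetric tensors that match both exponents. For every fixed $\varepsilon\in(0,1)$, as $r\to\infty$,
$$\mu_r=3^{-r/2+o(r)},\qquad \tau_r(\varepsilon)=e^{2r+o(r)} . \tag{2}$$
Since $e^2>3$, the worst-case running length is exponentially larger than the worst first step would suggest.

## 2 Greedy Rank-One Deflation

An *atom* is a tensor $p=p_1\otimes\dots\otimes p_d$ with unit vectors $p_j\in\mathbb C^n$. It is *real* if all its factors are real. Padding with zeros lets us assume $n\ge2$.

> **Algorithm 1: Greedy rank-one deflation**
>
> Set $Z_0=X$. For $\ell=0,1,2,\dots$
> 1. Choose a real atom $u_\ell$ that maximizes $c_\ell=\langle u_\ell,Z_\ell\rangle$.
> 2. Set $Z_{\ell+1}=Z_\ell-c_\ell u_\ell$.

Thus $c_\ell=\|Z_\ell\|_\sigma$ and $\|Z_{\ell+1}\|^2=\|Z_\ell\|^2-c_\ell^2$. When $d=2$ the algorithm computes the singular value decomposition and finishes in $r$ steps. When $d\ge3$ a step can increase the rank [10], and carrying out a step exactly is NP-hard in general [11]. Our results concern the number of steps.

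The analysis passes through complex tensors, with inner products that are linear in the second argument. For complex $S$ we still define $\|S\|_\sigma=\max|\langle u,S\rangle|$ over *real* atoms $u$. This is a norm, because real atoms span the space.

Let $\mathcal T_r$ be the set of complex linear combinations of $r$ real atoms. For a tensor $s$ on some of the modes, write $T[s]=(s^*\otimes I)T$ for the contraction, a tensor on the remaining modes. If $T\in\mathcal T_r$, then $T[s]\in\mathcal T_r$. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

For atoms $p,q$ put
$$D(p,q)=\sum_j\big(1-|\langle p_j,q_j\rangle|^2\big),\qquad \beta(p)=\min_{x\text{ a real atom}}D(p,x).$$
Since $D(p,q)=\frac12\sum_j\|p_jp_j^*-q_jq_j^*\|^2$, the function $\sqrt D$ satisfies the triangle inequality. Multiplying $p_j$ by a phase so that $p_j^{\mathsf T}p_j\ge0$ gives the *canonical form* $p_j=a_j+ib_j$, with real vectors $a_j\perp b_j$ and $\|b_j\|\le\|a_j\|$. In this form $\beta(p)=\sum_j\|b_j\|^2$.

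The letter $C$ denotes absolute constants.

## 3 Convergence Analysis

The residuals of Algorithm 1 need not have low rank. We therefore bound the spectral norm of *every* tensor that correlates with a low-rank one. The first step finds a good complex atom whose distance from the real atoms is controlled.

**Proposition 1.** *Let $T\in\mathcal T_r$ and $S$ have unit norm, with $|\langle S,T\rangle|\ge\varepsilon>0$. Put $L=\log(2r/\varepsilon)$. Then some atom $p$ satisfies*
$$|\langle S,p\rangle|\ge e^{-CL^2},\qquad \sqrt{\beta(p)}\le\sqrt r+CL .$$

The complete proof is in the supplementary material. The second step bounds the cost of returning to real atoms.

**Lemma 2.** *For every tensor $S$, atom $p$ and $\lambda>1$,*
$$|\langle S,p\rangle|\le\|S\|_\sigma^{1-1/\lambda}\,\|S\|^{1/\lambda}\,e^{(\lambda-1)\beta(p)} .$$

*Proof.* By continuity we may assume that $\|b_j\|<\|a_j\|$ in the canonical form. Then
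$$p_j=\frac{\cosh(y_j)\,e_j+i\sinh(y_j)\,f_j}{\sqrt{\cosh 2y_j}}$$
with real orthonormal $e_j,f_j$ and $y_j\ge0$. Moreover $\|b_j\|^2=\frac12(1-\operatorname{sech}2y_j)$.

Let $u(z)=\bigotimes_j(\cos(zy_j)e_j+\sin(zy_j)f_j)$ and $\phi(h)=\frac12\sum_j\log\cosh(2hy_j)$. We have $\|u(z)\|=e^{\phi(\operatorname{Im}z)}$ and $u(i)=e^{\phi(1)}p$. For real $z$, $u(z)$ is a real atom. The three-lines theorem for $\langle S,u(z)\rangle$ on $0\le\operatorname{Im}z\le\lambda$ gives
$$|\langle S,p\rangle|\le\|S\|_\sigma^{1-1/\lambda}\|S\|^{1/\lambda}e^{\phi(\lambda)/\lambda-\phi(1)}.$$
For $h\ge1$ and $x\ge0$,
$$\frac{d}{dh}\frac{\log\cosh(hx)}{h}=\int_0^x v\operatorname{sech}^2(hv)\,dv\le\int_0^x\sinh v\operatorname{sech}^2v\,dv=1-\operatorname{sech}x .$$
Hence $\phi(\lambda)/\lambda-\phi(1)\le(\lambda-1)\beta(p)$. ∎

**Theorem 3.** *Let $T\in\mathcal T_r$ and $S$ have unit norm, with $|\langle S,T\rangle|\ge\varepsilon>0$. Then*
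$$\|S\|_\sigma\ge\exp\Big(-\big(\sqrt r+C\log(2r/\varepsilon)\big)^2\Big).$$

*Proof.* Take $p$ from Proposition 1 and put $h=\sqrt r+CL$. Lemma 2 with $\lambda=1+L/h$ gives
$$-\log\|S\|_\sigma\le\lambda h^2+\frac{\lambda}{\lambda-1}CL^2=h^2+(C+1)Lh+CL^2 .$$
Enlarging the constant gives the claim. ∎

Combining this with the potential argument of DeVore and Temlyakov [12] gives the convergence rate.

**Corollary 4.** *Let $X$ be a real tensor, let $T$ be a real tensor of rank at most $r$, and let $\varepsilon\in(0,1)$. Algorithm 1 reaches*
$$\|Z_\ell\|\le2\|X-T\|+\varepsilon\|X\|$$
*within $\exp\big(2(\sqrt r+C\log(2r/\varepsilon))^2\big)$ steps.*

*Proof.* Normalize $\|X\|=1$. Replacing $T$ by the projection of $X$ onto its span, we may assume $\|T\|\le1$. Let $1/R$ be the bound of Theorem 3 at correlation $\varepsilon/2$. Every $Z$ then satisfies
$$|\langle Z,T\rangle|\le\tfrac\varepsilon2\|Z\|+R\|Z\|_\sigma . \tag{3}$$
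Put $R_\ell=R+\sum_{k<\ell}c_k$. Since $Z_\ell=X-\sum_{k<\ell}c_ku_k$,
$$\|Z_\ell\|^2\le\big(\|X-T\|+\tfrac\varepsilon2\big)\|Z_\ell\|+c_\ell R_\ell .$$
Until the target is reached, this gives $c_\ell R_\ell\ge\|Z_\ell\|^2/2$. Therefore
$$\|Z_{\ell+1}\|^2\le\|Z_\ell\|^2e^{-c_\ell/(2R_\ell)},\qquad R_{\ell+1}\le R_\ell\, e^{c_\ell/R_\ell}.$$
So $\|Z_\ell\|^4R_\ell\le R$. As $\|Z_\ell\|>\varepsilon$, we get $R_\ell\le R/\varepsilon^4$ and $c_\ell\ge\varepsilon^6/(2R)$. Since $\sum_\ell c_\ell^2\le1$, there are at most $4R^2\varepsilon^{-12}$ such steps. The factor $4\varepsilon^{-12}$ is absorbed by enlarging $C$. ∎

We record two more consequences. Theorem 3 with $S=T$ gives an absolute constant $C_0\ge1$ such that
$$\|T\|\le e^{C_0k}\|T\|_\sigma\qquad(T\in\mathcal T_k). \tag{4}$$
Lemma 2 with $\lambda=2C_0$ then gives, for every atom $p$,
$$|\langle p,T\rangle|\le e^{k/2+2C_0\beta(p)}\|T\|_\sigma\qquad(T\in\mathcal T_k). \tag{5}$$

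## 4 Atom Clustering

Theorem 3 gives $\mu_r\ge e^{-r-o(r)}$. To reach the correct exponent we must use the low rank again when passing from complex to real atoms. The constant $3$ comes from the following form of the Bernstein–Walsh inequality (see [13]).

**Lemma 5.** *There is a random variable $t\in[-\sqrt3,\sqrt3]$ with $\mathbb Et=0$ and $\mathbb Et^2=1$ such that every complex polynomial $f$ of degree at most $m$ satisfies*
$$|f(i)|\le3^{m/2}\exp\big(\mathbb E\log|f(t)|\big).$$

*Proof.* Let $t(w)=\frac{\sqrt3}2(w+1/w)$ and $w_0=-i/\sqrt3$, so that $t(w_0)=i$. Draw $w$ from the Poisson measure of $w_0$ on the unit circle. Then $\mathbb Et=\sqrt3\operatorname{Re}w_0=0$ and $\mathbb Et^2=\frac32(1+\operatorname{Re}w_0^2)=1$. The function $g(w)=w^mf(t(w))$ is a polynomial, so subharmonicity gives $\log|g(w_0)|\le\mathbb E\log|g(w)|$. ∎

To produce polynomials of low degree we eliminate atoms one at a time. This is the substitution method from tensor rank theory, in the form known as sequential nulling in quantum detection [14].

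Given real atoms $x_1,\dots,x_k$ and $\omega\in\{0,1\}^d$, put $s(j)=\min\{k,\,1+\sum_{l<j}\omega_l\}$. Let $\Pi_\omega$ be the product projector whose $j$th factor projects onto $x_{s(j),j}$ if $\omega_j=0$, and onto its orthogonal complement if $\omega_j=1$. These projectors are mutually orthogonal and sum to the identity. If $\omega$ has at least $k$ ones, then for each $s\le k$ the factor at its $s$th one annihilates $x_s$. Hence
$$T=\sum_{|\omega|<k}\Pi_\omega T\qquad\text{for }T\in\operatorname{span}(x_1,\dots,x_k). \tag{6}$$

The next proposition finds, in any long list of atoms, a cluster on which the sharp constant is valid.

**Proposition 6.** *For every $K\ge1$ there is $M=M(K)\ge K$ with the following property. Let $p$ be an atom in $(\mathbb C^2)^{\otimes d}$, for any $d$. From any list of $M$ real atoms one can choose $x_1,\dots,x_K$ so that, for all $k\le K$ and $T\in\operatorname{span}_{\mathbb C}(x_1,\dots,x_k)$,*
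$$|\langle p,T\rangle|\le3^{1+k/2}\|T\|_\sigma .$$

*Proof.* Write $\delta_j(x)=1-|\langle x_j,p_j\rangle|^2$. Put $h=2C_0K+\log K$ and $\Delta=K(h+1)$. Call $x$ *far* if $D(p,x)>\Delta$, and *near* otherwise.

**Far atoms.** Suppose the list contains $K$ far atoms. Scan the modes in order, collecting them into a group until some unserved one of these atoms has $\sum\delta_j(x)\ge h$ over the group. Give the group to that atom and start a new group. Each group uses less than $h+1$ of the distance of any unserved atom. So every $x_s$ receives a group $G_s$.

On $G_s$ the squared overlap of $x_s$ with $p$ is at most $e^{-h}$. Let $Q$ be the product over $s$ of the projectors orthogonal to $\bigotimes_{j\in G_s}x_{sj}$. Then $QT=0$ and $\|(I-Q)p\|^2\le Ke^{-h}=e^{-2C_0K}$. By (4), $|\langle p,T\rangle|\le\|T\|_\sigma$.

**Clustering near atoms.** Otherwise more than $M-K$ atoms are near, and in particular $\beta(p)\le\Delta$. In the rest of this proof, $O(\cdot)$ hides constants that depend only on $K$. A small $\eta\in(0,1)$, depending only on $K$, is fixed below.

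Put $p$ in canonical form, and choose the signs of the factors of each listed atom so that $\langle x_j,a_j\rangle\ge0$. Call mode $j$ *heavy* if $\|b_j\|\ge\eta$, and *light* otherwise. At most $\Delta/\eta^2$ modes are heavy.

If $x_j$ makes angle $\varphi$ with $a_j$, then $\delta_j(x)\ge\|a_j\|^2\sin^2\varphi\ge\frac12\sin^2\varphi$. Thus
$$|\langle x_j,b_j\rangle|\le\|b_j\|\sqrt{2\delta_j(x)} . \tag{7}$$
Define the partial sums
$$Y_x(J)=\sum_{j\le J,\ j\text{ light}}\langle x_j,b_j\rangle .$$
Cut the light modes into at most $\Delta/\eta^2+1$ consecutive intervals, each with $\sum\|b_j\|^2\le2\eta^2$. For near $x$, (7) and Cauchy–Schwarz show that $|Y_x|\le\sqrt2\Delta$, and that $Y_x$ varies by at most $2\eta\sqrt\Delta$ on each interval.

The *type* of a near atom records its heavy factors to accuracy $\eta^3$, and the values of $Y_x$ at the ends of the intervals to accuracy $\eta$. The number of types is bounded in terms of $K$ and $\eta$. If $M$ is large enough, there are atoms $x_1,\dots,x_K$ of one type. They satisfy
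$$\|x_{sj}-x_{1j}\|\le\eta^3\ \ (j\text{ heavy}),\qquad \max_J|Y_{x_s}(J)-Y_{x_1}(J)|=O(\eta). \tag{8}$$

**A curve through $p$.** On each heavy mode, change the phase of $p_j$ so that $\langle x_{1j},p_j\rangle$ is real. Put
$$u_j(t)=\operatorname{Re}p_j+t\operatorname{Im}p_j,\qquad u(t)=\bigotimes_ju_j(t),$$
so that $u(i)=p$. Let $\mathcal I=[-\sqrt3,\sqrt3]$ and $\delta_j=\delta_j(x_1)$. For $t\in\mathcal I\cup\{i\}$,
$$1-\delta_j\le\|u_j(t)\|^2\le1+3\delta_j . \tag{9}$$
This is clear for $t=i$. For real $t$ and light $j$, it follows from $\|u_j(t)\|^2=1+(t^2-1)\|b_j\|^2$ and $\|b_j\|^2\le\delta_j$. For heavy $j$, the component of $u_j(t)$ along $x_{1j}$ has square $1-\delta_j$, and the other component has square at most $(1+t^2)\delta_j$.

**Polynomial approximation.** Fix $k\le K$ and $T\in\operatorname{span}(x_1,\dots,x_k)$. Since $n=2$, each $\Pi_\omega$ projects onto a single real atom $e_\omega$. Write $\langle x_{sj},p_j\rangle=\alpha_{sj}+i\zeta_{sj}$. Then
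$$\langle e_\omega,u(t)\rangle=\prod_{\omega_j=0}\big(\alpha_{s(j),j}+t\zeta_{s(j),j}\big)\prod_{\omega_j=1}\big\langle x^\perp_{s(j),j},u_j(t)\big\rangle . \tag{10}$$
Let $\psi_{sj}=\zeta_{sj}$ on light modes and $\psi_{sj}=0$ on heavy modes. We replace each factor $\alpha_{sj}+t\zeta_{sj}$ by $\alpha_{sj}e^{t\psi_{sj}}$. Let $\epsilon_j$ be the largest resulting change in mode $j$, over all $s$ and all $t\in\mathcal I\cup\{i\}$.

- On a heavy mode, $\zeta_{1j}=0$, so (8) gives $\epsilon_j\le2\eta^3$.
- On a light mode, the change is $O\big(|\zeta_{sj}|(1-\alpha_{sj})+\zeta_{sj}^2\big)$. Here $|\zeta_{sj}|\le\eta$, and $\zeta_{sj}^2\le2\eta^2\delta_j(x_s)$ by (7). Also $1-\alpha_{sj}\le1-\alpha_{sj}^2=\delta_j(x_s)+\zeta_{sj}^2$. So the change is $O(\eta\,\delta_j(x_s))$.

It follows that $\sum_j\epsilon_j=O(\eta)$.

If vectors $v_{sj}\in\mathbb C^{\{0,1\}}$ have norms at most $m_j$, then the vector $\big(\prod_jv_{s(j),j}(\omega_j)\big)_\omega$ has Euclidean norm at most $\prod_jm_j$. To see this, sum over $\omega_d$ first, then $\omega_{d-1}$, and so on. Expand each modified factor as the original plus its change, and take $m_j=\sqrt{1+3\delta_j}$. The vector (10), indexed by $\omega$, has norm $O(1)$, and it moves by at most
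$$\prod_j(m_j+\epsilon_j)-\prod_jm_j\le e^{3\Delta/2}\big(e^{\sum_j\epsilon_j}-1\big)=O(\eta).$$

Now let $|\omega|<k$. The zeros of $\omega$ form at most $k$ runs, and $s(j)$ is constant on each run. By (8) and $|\psi_{1j}|\le\eta$,
$$\sum_{\omega_j=0}\psi_{s(j),j}=c+O(\eta),\qquad\text{where }c=Y_{x_1}(d)\in\mathbb R .$$
The modified entry is therefore $e^{t(c+O(\eta))}$ times a polynomial in $t$ of degree at most $k-1$. Dropping the $O(\eta)$ from the exponents moves the vector of these entries by a further $O(\eta)$. By (6), there is a polynomial $f$ of degree at most $k-1$ with
$$\big|\langle T,u(t)\rangle-e^{ct}f(t)\big|\le O(\eta)\|T\|\le\Delta^{-\Delta/2}\|T\|_\sigma\qquad(t\in\mathcal I\cup\{i\}). \tag{11}$$
The last inequality holds by (4) once $\eta$ is small enough. This fixes $\eta$, and hence $M$.

**Evaluation at $i$.** For $t\in\mathcal I$ put $U(t)=\prod_j(\|u_j(t)\|^2+\delta_j/\Delta)^{1/2}$. Clearly $U(t)\ge\|u(t)\|$. By (9) and the inequality $1-\delta+\delta/\Delta\ge\Delta^{-\delta}$, also $U(t)\ge\Delta^{-\Delta/2}$. Since $u(t)$ is real, (11) gives $e^{ct}|f(t)|\le2U(t)\|T\|_\sigma$.

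Draw $t$ as in Lemma 5. Then $\mathbb E\|u_j(t)\|^2=1$, so Jensen's inequality gives
$$\mathbb E\log U(t)\le\tfrac12\sum_j\log(1+\delta_j/\Delta)\le\tfrac12 .$$
As $\mathbb E[ct]=0$, Lemma 5 yields $|f(i)|\le2\sqrt e\,3^{(k-1)/2}\|T\|_\sigma$. Finally $|e^{ci}|=1$, so (11) gives
$$|\langle T,p\rangle|\le(2\sqrt e+1)\,3^{(k-1)/2}\|T\|_\sigma\le3^{1+k/2}\|T\|_\sigma .\qquad∎$$

### 4.1 Combining Blocks

Proposition 6 handles only a bounded number of terms. We apply it to one block of modes at a time, choosing a new cluster in each block.

**Theorem 7.** *As $r\to\infty$, $\mu_r\ge3^{-r/2-o(r)}$.*

*Proof.* Let $T$ be a real unit tensor of rank at most $r$. Proposition 1 with $S=T$ gives an atom $p$ with $|\langle p,T\rangle|\ge e^{-o(r)}$ and $\beta(p)\le r+o(r)$, uniformly in $T$. Project mode $j$ onto a real plane that contains $\operatorname{Re}p_j$ and $\operatorname{Im}p_j$. This preserves $\langle p,T\rangle$ and increases neither the rank nor the spectral norm. So we may assume $n=2$.

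Fix $\Lambda\ge1$. Cut the modes into at most $1+\beta(p)/\Lambda$ blocks, each contributing at most $2\Lambda$ to $\beta(p)$. Define
$$\Gamma_0=0,\qquad\Gamma_k=3^{1+k/2}\ \ (1\le k\le K),\qquad\Gamma_k=e^{k/2+4C_0\Lambda}\ \ (k>K).$$
Since $e<3$, we can choose $1\le K\le C\Lambda$ with $\sum_{k>K}\Gamma_k3^{-k/2}\le1$. Then
$$\sum_{k\ge0}(\Gamma_k+\Gamma_{k+1})3^{-k/2}\le(1+\sqrt3)(3K+1)\le11K. \tag{12}$$

Let $M=M(K)$, and let $p^{(\ell)}$ be the restriction of $p$ to the last $\ell$ blocks. We claim that for every $m$, every $Z\in\mathcal T_m$ on these blocks satisfies
$$|\langle p^{(\ell)},Z\rangle|\le e^{C_0M}(11K)^\ell\,3^{m/2}\|Z\|_\sigma . \tag{13}$$
We use induction on $\ell$. For $\ell=0$, $Z$ is a scalar and the claim is trivial. For $m<M$ it follows from (4).

Otherwise write $Z=\sum_{s\le m}\gamma_s\,x_s\otimes x_s'$ and $p^{(\ell)}=q\otimes p^{(\ell-1)}$, where $x_s$ and $q$ live on the first of the $\ell$ blocks. Order the terms so that $x_1,\dots,x_K$ is a cluster for $q$ as in Proposition 6. On $\operatorname{span}(x_1,\dots,x_k)$, the functional $\langle q,\cdot\rangle$ has norm at most $\Gamma_k$ with respect to $\|\cdot\|_\sigma$. This is Proposition 6 for $k\le K$ and (5) for $k>K$.

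The dual unit ball of $\|\cdot\|_\sigma$ is the absolutely convex hull of the real atoms. By the Hahn–Banach theorem there is a combination $g_k$ of real atoms, of weight at most $\Gamma_k$, such that
$$\langle g_k,x_s\rangle=\langle q,x_s\rangle\qquad(s\le k).$$
Put $g_0=0$ and $Z^{(k)}=Z[g_{k+1}-g_k]$ for $0\le k<m$. The first $k$ terms of $Z$ vanish in $Z^{(k)}$. Hence
$$Z[q]=\sum_{k<m}Z^{(k)},\qquad Z^{(k)}\in\mathcal T_{m-k},\qquad\|Z^{(k)}\|_\sigma\le(\Gamma_k+\Gamma_{k+1})\|Z\|_\sigma .$$
Applying the induction hypothesis to each $Z^{(k)}$ and summing with (12) proves (13).

Now take $Z=T$ and $m=r$. For fixed $\Lambda$,
$$\limsup_{r\to\infty}\frac{\log(1/\mu_r)}r\le\frac{\log3}2+\frac{\log(11C\Lambda)}\Lambda .$$
Letting $\Lambda\to\infty$ finishes the proof. ∎

## 5 Matching Examples

Both examples are real symmetric tensors in $(\mathbb R^2)^{\otimes d}$ whose entries vanish whenever $r$ or more indices equal $2$. Such a tensor is a combination of the derivatives of orders $0,\dots,r-1$ of $z\mapsto(1,z)^{\otimes d}$ at $z=0$. Divided differences express it as a limit of real symmetric tensors of rank at most $r$.

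**Proposition 8.** *For every $r\ge1$, $\mu_r\le\sqrt{2r-1}\;3^{-(r-1)/2}$.*

*Proof.* Let $m=r-1$ and take the Hermite polynomial
$$H_m(z)=\sum_kf_kz^k=m!\sum_l\frac{(-1)^l(2z)^{m-2l}}{l!\,(m-2l)!}.$$
For $d>m$, let $T_d$ have entry $f_kd^{k/2}/\binom dk$ wherever exactly $k$ indices equal $2$. Then $\langle T_d,(1,z/\sqrt d)^{\otimes d}\rangle=H_m(z)$, and
$$\|T_d\|^2\ge\sum_kk!\,f_k^2=m!\sum_l\frac{m!\,4^{m-2l}}{l!\,l!\,(m-2l)!}\ge\frac{m!\,6^m}{2m+1}.$$
For the last step, the sum over $l$ is the constant coefficient of $(4+w+1/w)^m$. This function is positive on the unit circle, so the constant coefficient is the largest of its $2m+1$ coefficients. They sum to $6^m$.

The spectral norm of a real symmetric tensor is attained at an atom with equal factors [15]. Thus
$$\|T_d\|_\sigma^2=\sup_{z\in\mathbb R}H_m(z)^2(1+z^2/d)^{-d}.$$
These functions vanish at infinity and decrease with $d$ to $H_m(z)^2e^{-z^2}$, so they converge uniformly by Dini's theorem. Indritz's inequality [16] states that $H_m(z)^2e^{-z^2}\le2^mm!$ for real $z$. Hence $\mu_r^2\le(2m+1)3^{-m}$. ∎

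**Proposition 9.** *Fix $\varepsilon\in(0,1)$. There are real unit tensors $T$ of rank at most $r$ such that every combination of real atoms within distance $\varepsilon$ of $T$ has weight at least $e^{r-o(r)}$. Consequently $\tau_r(\varepsilon)\ge e^{2r-o(r)}$.*

*Proof.* Let $r$ be large, $d=r^2$ and $\beta_0=r-r^{3/4}$. Take $p=(a,ib)^{\otimes d}$ with $b=\sqrt{\beta_0/d}$ and $a=\sqrt{1-b^2}$. Then $\|\operatorname{Re}p\|^2=\frac12(1+(a^2-b^2)^d)\ge\frac12$.

The entries of $p$ with at least $r$ indices equal to $2$ have total squared magnitude $\Pr[\operatorname{Bin}(d,b^2)\ge r]=o(1)$. So there is a real unit tensor $T$ of rank at most $r$ within $o(1)$ of $\operatorname{Re}p/\|\operatorname{Re}p\|$.

Use the orthonormal basis $\bigotimes_j(1,i\xi_j)/\sqrt2$, indexed by $\xi\in\{\pm1\}^d$. Put $h=\sqrt{\beta_0}-r^{1/4}$, and let $\Pi$ project onto the basis vectors with $|\sum_j\xi_j|\ge2h\sqrt d$. This projector commutes with complex conjugation.

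The squared coordinates of a real atom $u$ form the uniform distribution on $\xi$. Hoeffding's inequality gives $\|\Pi u\|\le\sqrt2e^{-h^2}$.

The squared coordinates of $p$ describe independent signs of mean $2ab$. Their sum has mean at least $2\sqrt d(\sqrt{\beta_0}-1)$ and variance at most $d$. Chebyshev's inequality gives $\|(I-\Pi)p\|=o(1)$, so $\|\Pi T\|=1-o(1)$.

If $\|T-\sum_kc_ku_k\|\le\varepsilon$ for real atoms $u_k$, applying $\Pi$ gives
$$1-\varepsilon-o(1)\le\sqrt2\,e^{-h^2}\sum_k|c_k| .$$
Since $h^2=r-o(r)$, the weight bound follows. Algorithm 1 has $\sum_kc_k^2\le1$, so its first $\ell$ terms have weight at most $\sqrt\ell$. ∎

Theorem 7 with Proposition 8, and Corollary 4 with Proposition 9, prove (2).

The same estimates determine the size of the nuclear-norm ball needed to approximate rank-$r$ tensors. The nuclear norm is the least weight of a representation by real atoms. By (3) and the separation theorem, every real unit tensor of rank at most $r$ is within $\varepsilon$ of a tensor of nuclear norm $e^{r+o(r)}$. Proposition 9 shows that this exponent is exact. Table 1 collects the results.

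| Quantity | Bound from orthogonal decomposition | Worst case over all $n,d$ |
|---|---|---|
| $\lVert T\rVert_\sigma/\lVert T\rVert$ | at least $r^{-(d-1)/2}$ | $3^{-r/2+o(r)}$ |
| Nuclear norm needed for error $\varepsilon$ | at most $r^{(d-1)/2}$ | $e^{r+o(r)}$ |
| Deflation steps needed for error $\varepsilon$ | $O_\varepsilon(r^{d-1})$ | $e^{2r+o(r)}$ |

*Table 1: Real unit tensors of rank at most $r$, with $\varepsilon$ fixed.*

## 6 Conclusion

Greedy rank-one approximation of a real low-rank tensor converges at a rate that depends only on the rank. We have found the exact exponents for a single step and for reaching a fixed accuracy. The bounds improve on the order-dependent ones once $d$ exceeds a constant multiple of $r/\log r$.

The $o(r)$ term in Theorem 7 comes from a pigeonhole argument and is far from the polynomial factor in Proposition 8. It remains open whether $\mu_r$ equals $3^{-r/2}$ up to a polynomial factor, and what its exact values are for $r\ge3$.

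## References

[1] G. Beylkin, J. Garcke and M. Mohlenkamp. Multivariate regression and machine learning with sums of separable functions. *SIAM J. Sci. Comput.* 31, 2009.

[2] N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.

[3] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30, 2008.

[4] C. Le Bris, T. Lelièvre and Y. Maday. Results and questions on a nonlinear approximation approach for solving high-dimensional partial differential equations. *Constr. Approx.* 30, 2009.

[5] Y. Yang, S. Mehrkanoon and J. Suykens. Higher order matching pursuit for low rank tensor learning. arXiv:1503.02216.

[6] A. P. da Silva, P. Comon and A. L. F. de Almeida. Rank-1 tensor approximation methods and application to deflation. arXiv:1508.05273.

[7] L. Qi. The best rank-one approximation ratio of a tensor space. *SIAM J. Matrix Anal. Appl.* 32, 2011.

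[8] Z. Li, Y. Nakatsukasa, T. Soma and A. Uschmajew. On orthogonal tensors and best rank-one approximation ratio. *SIAM J. Matrix Anal. Appl.* 39, 2018.

[9] H. Eisenmann and A. Uschmajew. Maximum relative distance between real rank-two and rank-one tensors. arXiv:2111.12611.

[10] A. Stegeman and P. Comon. Subtracting a best rank-1 approximation may increase tensor rank. *Linear Algebra Appl.* 433, 2010.

[11] C. Hillar and L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60, 2013.

[12] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 1996.

[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] R. Nair, S. Guha and S.-H. Tan. Realizable receivers for discriminating coherent and multicopy quantum states near the quantum limit. *Phys. Rev. A* 89, 2014.

[15] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 1938.

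[16] J. Indritz. An inequality for Hermite polynomials. *Proc. Amer. Math. Soc.* 12, 1961.

[17] A. Harrow and A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. *J. ACM* 60, 2013.

[18] F. Brandão and A. Harrow. Product-state approximations to quantum states. *Comm. Math. Phys.* 342, 2016.

[19] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell and E. Tang. Learning the closest product state. arXiv:2411.04283.

[20] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM* 42, 1995.

# Supplementary Material

## A Complete proof of Proposition 1

The proof uses four known techniques: the two-copy identity behind the product test [17], conditioning on some modes to make the others nearly a product [18], truncation to low Hamming weight around a product vector [19], and color coding [20]. Here $O(\cdot)$ hides absolute constants.

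**Two copies.** On two copies of the tensor space, let $F_j$ swap the two copies of mode $j$. For a set $A$ of modes put
$$P_A=\prod_{j\in A}\frac{I+F_j}2,\qquad H_A=\prod_{j\in A}\frac{3I-F_j}2 .$$
Then $P_A$ is a projector and $H_A\succeq I$. By Schur's lemma, $P_A=\int(uu^*)^{\otimes2}\,du$, where $du$ is a positive multiple of the uniform measure on atoms on $A$.

Let $Z\in\mathcal T_r$ be a tensor on $A$. For $G\subseteq A$, let $\rho_G$ be the partial trace of $ZZ^*$ over the modes outside $G$. It has rank at most $r$ and trace $\|Z\|^2$. Expanding $P_A$ gives
$$\langle Z^{\otimes2},P_AZ^{\otimes2}\rangle=2^{-|A|}\sum_{G\subseteq A}\operatorname{tr}\rho_G^2\ge\|Z\|^4/r. \tag{14}$$

**Distance from the real atoms.** Form the projectors $\Pi_\omega$ of (6) from the $r$ real atoms of $T$. Put $\Omega_A=\sum_\omega\big(\sum_{j\in A}\omega_j\big)\Pi_\omega$.

Let $q$ be an atom on $A$, let $\varphi$ be a unit tensor on the other modes, and let $\theta>0$. In the sum
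$$\langle q\otimes\varphi,e^{-\theta\Omega_A}(q\otimes\varphi)\rangle=\sum_\omega e^{-\theta\sum_{j\in A}\omega_j}\|\Pi_\omega(q\otimes\varphi)\|^2,$$
sum over $\omega_d,\omega_{d-1},\dots$ in turn. A mode outside $A$ contributes the factor $1$. A mode $j\in A$ contributes $1-(1-e^{-\theta})\delta$, where $\delta=1-|\langle x_{s(j),j},q_j\rangle|^2$. This $\delta$ is at least the contribution of mode $j$ to $\beta(q)$. So the sum is at most $e^{-(1-e^{-\theta})\beta(q)}$. By Cauchy–Schwarz,
$$\|T[q]\|^2\le\langle T,e^{\theta\Omega_A}T\rangle\,e^{-(1-e^{-\theta})\beta(q)} . \tag{15}$$

**Choosing a partition.** Fix $\theta=\min\{1,L/\sqrt r\}$. Let $A$ be a uniformly random set of modes and $B$ its complement. Then
$$\mathbb E[H_AP_B]=\prod_j\frac{(3I-F_j)+(I+F_j)}4=I.$$
By (6), we also have
$$\mathbb E\langle T,e^{\theta\Omega_A}T\rangle\le\Big(\frac{1+e^\theta}2\Big)^r\le e^{\theta r/2+\theta^2r/8}.$$
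Hence some partition satisfies
$$\langle T^{\otimes2},H_AP_BT^{\otimes2}\rangle\le4,\qquad\langle T,e^{\theta\Omega_A}T\rangle\le4e^{\theta r/2+\theta^2r/8}, \tag{16}$$
together with the same two bounds with $A$ and $B$ exchanged. Fix such a partition. Tensors on an empty set of modes are scalars.

**Selecting a contraction.** Let $s$ be a tensor on $A$ with $\|s\|\le1$ and $\|T[s]\|\ge\gamma>0$. Put $\kappa=5r^3/\gamma^4$. We show that some unit $v\in\mathcal T_r$ on $A$ satisfies
$$|\langle s,v\rangle|\ge\kappa^{-1/4},\qquad\|T[v]\|\ge\kappa^{-1/4},\qquad\langle v^{\otimes2},H_Av^{\otimes2}\rangle\le\kappa. \tag{17}$$

Let $\rho$ be the partial trace of $TT^*$ over $B$, and $\rho^+$ its pseudoinverse. For an atom $u$ on $B$, the tensor $v_u=T[u]$ lies in $\mathcal T_r$ and in the range of $\rho$. By (14), applied to $T[s]$,
$$\int|\langle s,v_u\rangle|^4\,du\ge\gamma^4/r .$$
By (16) and $\langle T,\rho^+T\rangle=\operatorname{rank}\rho\le r$,
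$$\int\big\langle v_u^{\otimes2},(H_A+\rho^+\otimes\rho^+)v_u^{\otimes2}\big\rangle\,du\le4+r^2 .$$
So for some $u$ with $v_u\ne0$, the normalized tensor $v$ satisfies
$$\langle v^{\otimes2},H_Av^{\otimes2}\rangle+\langle v,\rho^+v\rangle^2\le\kappa|\langle s,v\rangle|^4 .$$
This implies (17), because $H_A\succeq I$, $|\langle s,v\rangle|\le1$ and $\|T[v]\|^2=\langle v,\rho v\rangle\ge1/\langle v,\rho^+v\rangle$.

We apply this selection twice. The singular value decomposition of $T$ across $(A,B)$ has at most $r$ terms. One of them, $\sigma\,z\otimes z'$ with unit $z,z'$, satisfies $\sigma|\langle S,z\otimes z'\rangle|\ge\varepsilon/r$. In particular $\sigma\ge\varepsilon/r$.

First take $s=S[z']$. Then $\|T[s]\|\ge\sigma|\langle s,z\rangle|\ge\varepsilon/r$, and we obtain $v$ on $A$ with $|\langle S,v\otimes z'\rangle|\ge e^{-O(L)}$. Next take $s'=S[v]$ on $B$. Then $\|T[s']\|\ge\sigma|\langle s',z'\rangle|\ge e^{-O(L)}$, and we obtain $v'$ on $B$. With a common value $\kappa=e^{O(L)}$,
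$$\min\big\{|\langle S,v\otimes v'\rangle|,\ \|T[v]\|,\ \|T[v']\|\big\}\ge\kappa^{-1/4}, \tag{18}$$
and the last bound of (17) holds for $v$ on $A$ and for $v'$ on $B$.

**Concentration around an atom.** For $j\in A$, let $\rho_j$ be the partial trace of $vv^*$ over the other modes. Let $c_j$ be a top unit eigenvector of $\rho_j$. Put $c=\bigotimes_jc_j$, $N_j=I-c_jc_j^*$ and $N=\sum_jN_j$.

Since $H_A=2^{\sum_j(I-F_j)/2}$, Jensen's inequality gives
$$\langle v,Nv\rangle\le\sum_j(1-\operatorname{tr}\rho_j^2)=\sum_j\langle v^{\otimes2},(I-F_j)v^{\otimes2}\rangle\le2\log_2\kappa .$$
On two copies of one mode,
$$(5/4)^{N_j}\otimes(1/2)^{N_j}\preceq(3I-F_j)/2 .$$
Indeed, both sides equal $1$ on $c_j\otimes c_j$. On $c_j^\perp\otimes c_j^\perp$ the left side is $5/8$ and the right side is at least $1$. The remaining space splits into invariant planes spanned by $y\otimes c_j$ and $c_j\otimes y$ with $y\perp c_j$. On each plane the difference is $\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}\succeq0$.

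Taking tensor products gives $\langle v,(5/4)^Nv\rangle\langle v,2^{-N}v\rangle\le\kappa$. The second factor is at least $\kappa^{-2}$ by Jensen's inequality. Write $v^{(w)}$ for the component of $v$ on which $N=w$. Then
$$\Big\|\sum_{w>W}v^{(w)}\Big\|^2\le\kappa^3(4/5)^W. \tag{19}$$

**Expansion into nearby atoms.** We show that $v^{(w)}$ is a combination of atoms $q$ with $D(q,c)\le w$, of weight at most $(e^3r)^{w/2}$. This is clear for $w=0$.

For $w\ge1$, color the modes of $A$ independently and uniformly with $w$ colors. Let $Q$ project onto the space where $\sum N_j=1$ within each color class. A fixed set of $w$ modes receives all colors with probability $w!/w^w\ge e^{-w}$, so
$$v^{(w)}=\frac{w^w}{w!}\,\mathbb E[Qv].$$
The projector $Q$ factors over the classes, and $v$ has $r$ terms. So $Qv$ lies in a tensor product of $w$ spaces of dimension at most $r$. Expanding in orthonormal bases writes $Qv$ as a combination, of weight at most $r^{w/2}$, of products $h_1\otimes\dots\otimes h_w$ of unit tensors. On its class $G$, each factor has the form
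$$h=\sum_{j\in G}y_j\otimes\bigotimes_{l\in G\setminus\{j\}}c_l,\qquad y_j\perp c_j,\qquad\sum_{j\in G}\|y_j\|^2=1 .$$
For a uniformly random $(d+1)$st root of unity $\xi$,
$$h=\mathbb E\Big[\bar\xi\,\bigotimes_{j\in G}(c_j+\xi y_j)\Big].$$
Each product on the right has norm at most $\sqrt e$. After normalization it contributes at most $1$ to $D(\cdot,c)$. Multiplying the weights $e^w$, $r^{w/2}$ and $e^{w/2}$ proves the claim.

**Choosing the atom.** By (19), we can choose $W=O(L)$ so that the truncations $\tilde v,\tilde v'$ to $w\le W$ are within $\kappa^{-1/4}/4$ of $v,v'$. By (18), the three numbers $|\langle S,\tilde v\otimes\tilde v'\rangle|$, $\|T[\tilde v]\|$ and $\|T[\tilde v']\|$ are at least $\kappa^{-1/4}/2$. Each truncation is a combination, of weight $e^{O(L^2)}$, of atoms within $D\le W$ of its center.

Hence there are such atoms $p_A$ and $p_B$ with
$$|\langle S,p_A\otimes p_B\rangle|\ge e^{-O(L^2)}.$$
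There is also an atom $q$ on $A$ with $D(q,c)\le W$ and $\|T[q]\|\ge e^{-O(L^2)}$. By (15), (16) and $1-e^{-\theta}\ge\theta/(1+\theta)$,
$$\beta(q)\le(1+\theta)\Big(\frac r2+\frac{\theta r}8+\frac{O(L^2)}\theta\Big)=\frac r2+O\big(L\sqrt r+L^2\big).$$
The triangle inequality gives
$$\sqrt{\beta(p_A)}\le\sqrt{\beta(q)}+2\sqrt W\le\sqrt{r/2}+O(L),$$
and the same holds for $p_B$. Since $\beta$ adds over modes, the atom $p=p_A\otimes p_B$ satisfies $\sqrt{\beta(p)}\le\sqrt r+O(L)$. ∎
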